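# Smaller Neural Networks of Optimal Depth for Multiplication

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Siu and Bruck showed that multiplication and sorting can be carried out by polynomial size networks of linear threshold elements with 4 layers and $O(\log n)$-bit weights. The depth was later reduced to 3, which is optimal, with the size bounded by an unspecified polynomial. We show that the product of two $n$-bit numbers can be computed exactly in depth 3 by $O(n^{7/2})$ elements with $O(\log n)$-bit weights. The same exponent holds for the product of any fixed number of factors. With the same restriction on the weights, we add $n$ $n$-bit numbers in depth 2 with $O(n^{9/2}\log n)$ elements and sort them in depth 3 with $O(n^5)$ elements. We also simulate an arbitrary threshold element in depth 2 with $O(n^{5/2}\log n)$ elements, where the earlier bound was $\tilde O(n^5)$. The networks are obtained by the probabilistic method, and they are correct on every input.**

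## I. Introduction

A layered network of threshold elements has three basic costs. The number of layers determines its delay, the length of the weights determines the accuracy required of each element, and the number of elements measures its hardware. Siu and Bruck [1] showed that the first two costs can be small together. With $O(\log n)$-bit weights and polynomially many elements, 4 layers suffice for multiplication and for sorting. It is now known that 3 layers are necessary and sufficient for both problems [2], [3], [4].

This paper is concerned with the third cost. We keep the optimal depth and the short weights, and ask how many elements are needed. Our main result, Theorem 2, is a depth-3 multiplier with $O(n^{7/2})$ elements. Random choices are used in designing it, but the finished network is deterministic and makes no errors. We first fix the model and review the earlier constructions.

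## II. The Network Model

We write $[P]$ for 1 if the statement $P$ is true and for 0 otherwise. A *threshold gate* computes
$$\Big[\,w_0+\sum_i w_ix_i\ge 0\,\Big]$$
from Boolean inputs $x_i$. Its *weights* $w_0,w_1,\dots$ are integers. The complement of a threshold gate is again a threshold gate.

A *network* is an acyclic circuit of such gates. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path from an input to an output. A family of networks has *small weights* if all weights are bounded in absolute value by a polynomial in the number of inputs. Polynomial size small-weight networks of depth $k$ form the class $\widehat{LT}_k$ of [1].

We encode bits by $\{0,1\}$. Passing to the encoding $\{1,-1\}$ of [1] preserves depth, size and the small-weight property. Numbers are nonnegative and written in binary, and bit 0 is the least significant bit.

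## III. Earlier Implementations of Arithmetic Functions

The depths obtained in [1] are 3 for the sum of $n$ numbers, 4 for the product, and 4 for sorting. Siu and Roychowdhury [2] lowered the first two to 2 and 3. Siu, Bruck, Kailath and Hofmeister [3] lowered the third to 3 and proved this optimal. The product is not in $\widehat{LT}_2$, by the lower bound of Hajnal et al. [4]. Much smaller multipliers are available if more than 3 layers are allowed [5], [6], but our interest is in depth 3.

The multiplier of [2] forms the $n^2$ partial products and adds them using the simulation of large weights by small weights due to Goldmann, Håstad and Razborov [7]. Its size is stated to be polynomial, and we know of no published exponent for a small-weight multiplier of depth 3.

The simulation was improved in [8], [9] and [10]. The best published bound we know is that of Amano and Maruoka [10], who use $\tilde O(N^5)$ gates in depth 2 for one threshold gate with $N$ inputs. (The tilde hides logarithmic factors.) Applied directly to $n^2$ partial products, this bound is about $n^{10}$ for each simulated gate. Special functions admit better bounds, but even for the sum of *two* numbers in depth 2, the bound in [10] is $O(n^4/\log n)$. The constructions of [8]–[10] are explicit, whereas ours are not.

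Several of our ingredients are known:

- Guessing the magnitude of a number and testing the guess by modular arithmetic is the idea behind [7]–[10].
- Sampling followed by a union bound over all inputs is used as in Bruck and Smolensky [11].
- The rounding in Lemma 2 is that of Raghavan and Thompson [12].
- Computing a convolution by evaluation and interpolation modulo a few primes is classical; see Pollard [13].
- About $\sqrt n$ thresholds suffice to compute parity on most inputs; see, for example, [14].

What is new is a test for a bit of the product that needs only $O(\sqrt n)$ gates. The test examines a random multiple of the product modulo 1. Every such multiple is close to a sum of $O(n)$ bounded terms supplied by one common first layer. The test ignores large values of this sum, and the errors so caused are removed by the same sampling that is needed to handle long carries.

## IV. Main Results

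### A. Reading a Bit from Approximate Multiples

Let $\|t\|$ be the distance from $t$ to the nearest integer. Let $\psi$ be the triangle wave of period 1 given by
$$\psi(t)=t\quad(-\tfrac14\le t\le\tfrac14),\qquad \psi(t)=\tfrac12-t\quad(\tfrac14\le t\le\tfrac34).$$
The function $\psi$ is odd, $\psi(\frac12-t)=\psi(t)$, and $|\psi(s)-\psi(t)|\le\|s-t\|$. The value $|\psi(t)|$ is the distance from $t$ to the nearest multiple of $\frac12$. Modulo 1, the number $t$ equals $\psi(t)$ or $\frac12-\psi(t)$. Hence
$$\psi(Nt)=\psi(N\psi(t))\qquad\text{for every odd integer }N.\tag{1}$$

We have $\psi(t)>0$ exactly when the fractional part of $t$ lies in $(0,\frac12)$. So for an integer $Z\ge0$,
$$\text{bit }k\text{ of }Z\text{ is }0\iff\psi\Big(\frac{2Z+1}{2^{k+2}}\Big)>0.\tag{2}$$
The value of $\psi$ in (2) can be exponentially small, while small weights give only inverse polynomial accuracy. The following lemma recovers its sign. A *comparison* on a real function $F$ means a function $[F\ge a]$ or $[F>a]$, where $a$ is a constant.

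**Lemma 1** *Let $m\ge1$, $K\ge2$ and $R_0\ge R\ge1$ be integers, and put $\delta=1/(1200K)$. Let $\Omega$ be a set with at most $2^m$ elements, let $U$ be a function from $\Omega$ to the odd integers, and put $\theta=U/2^K$. Suppose that for every positive odd $N$ there is a random real function $F_N$ on $\Omega$ such that, at each point of $\Omega$,*

*(a) $\|F_N-N\theta\|\le\delta/2$ and $|F_N|\le R_0$ always hold;*

*(b) $|F_N|\le R$ holds with probability at least $3/4$.*

*Then $[\psi(\theta)>0]$ is computed on all of $\Omega$ by one threshold gate with weights $O(Km)$, whose inputs are $O(KmR+R_0)$ comparisons. Each comparison is on a fixed outcome of some $F_N$, with a constant in $[-R_0,R_0]$.*

*Proof.* Put $\eta=|\psi(\theta)|$. Since $U$ is odd and $K\ge2$, we have $\eta\ge2^{-K}$.

We form a random *test* as follows. Choose $j$ uniformly from $\{1,\dots,K\}$. Choose $N$ uniformly from the $2^{j-1}$ odd integers between $2^j$ and $2^{j+1}$. Then draw $F=F_N$. The test *fires* at a point if
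$$|F|\le R\quad\text{and}\quad2\delta\le\psi(F)\le13\delta.$$
This says that $F$ lies in one of $4R$ disjoint intervals. The indicator of an interval is a difference of two comparisons, so the indicator of firing is a signed sum of $8R$ comparisons.

Fix a point of $\Omega$ at which $\eta\le\delta$. We estimate the probability of firing there.

*Case 1: $\psi(\theta)=\eta$.* Let $j$ be the least integer with $2^j\eta\ge3\delta$. Then $1\le j\le K$ and $2^j\eta<6\delta$. If this $j$ is chosen, then $3\delta<N\eta<12\delta<\frac14$, and (1) gives $\psi(N\theta)=N\eta$. By (a), $\psi(F)$ lies in $[2\delta,13\delta]$. By (b), the test therefore fires with probability at least $3/(4K)$.

*Case 2: $\psi(\theta)=-\eta$.* Fix any $j$ and put $\Lambda=2^j\eta$. By (1) and (a), firing implies
$$-14\delta\le\psi(N\eta)\le-\delta.\tag{3}$$
Since $\psi\ge0$ on $[0,\frac12]$ and $0<N\eta<2\Lambda$, this is impossible unless $\Lambda>\frac14$. Assume then that $\Lambda>\frac14$.

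The possible values of $N\eta$ are $\Lambda/(2\eta)$ points of the interval $(\Lambda,2\Lambda)$, spaced $2\eta$ apart. A point satisfying (3) is within $14\delta$ of a multiple of $\frac12$. The number of such multiples within $14\delta$ of the interval is at most
$$2(\Lambda+28\delta)+1\le2\Lambda+2<10\Lambda.$$
Each of them is within $14\delta$ of at most $14\delta/\eta+1\le15\delta/\eta$ of the points. For every $j$, the probability of firing is thus at most
$$\frac{10\Lambda\cdot15\delta/\eta}{\Lambda/(2\eta)}=300\delta=\frac1{4K}.$$

Now put $u=6(m+1)$, draw $T=4Ku$ independent tests, and let $V$ be the number that fire. The mean of $V$ is at least $3u$ in Case 1 and at most $u$ in Case 2. The Chernoff bounds give $\Pr(V<2u)\le e^{-u/6}$ in Case 1 and $\Pr(V\ge2u)\le e^{-u/3}$ in Case 2. Hence, except with probability at most $2^me^{-m-1}<1$,
$$V\ge2u\iff\psi(\theta)>0\qquad\text{at all points with }\eta\le\delta.\tag{4}$$
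Fix tests for which (4) holds.

To cover the other points, let $G$ be any outcome of $F_1$, and put
$$C=[\psi(G)>\delta/2]-[\psi(G)<-\delta/2].$$
Since $|G|\le R_0$, this is a signed sum of $8R_0$ comparisons. By (a), if $C\ne0$ then $C$ is the sign of $\psi(\theta)$. If $C=0$ then $\eta\le\delta$, and (4) applies. As $0\le V\le T$ and $0<2u\le T$, it follows that everywhere on $\Omega$,
$$[\psi(\theta)>0]=[(T+1)C+V\ge2u].$$
This gate has $8RT+8R_0$ inputs and weights $O(T)$. ∎

The cost of a test is proportional to $R$. Since only the value of $F_N$ modulo 1 matters, we may subtract integers from its terms in order to make $R$ small.

**Lemma 2** *Let $Q$ and $B$ be positive integers, and let $I_Q=\{0,1/Q,\dots,(Q-1)/Q\}$. Let $v_1,\dots,v_\rho\in I_Q$, and let $c_1,\dots,c_\rho$ be integers in $[0,B]$. For independent uniform $\lambda_1,\dots,\lambda_\rho\in I_Q$, put*
$$H=\sum_{s=1}^{\rho}\big(v_s-[\lambda_s<v_s]\big)c_s.$$
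*Then $H\equiv\sum_sv_sc_s\pmod 1$ and $|H|\le\rho B$. With probability at least $3/4$, $|H|\le B\sqrt\rho$.*

*Proof.* The first two assertions are immediate. Since $\Pr(\lambda_s<v_s)=v_s$, the terms have mean 0 and variance at most $B^2/4$. They are independent, so Chebyshev's inequality gives the last assertion. ∎

In the applications, the $v_s$ or the $c_s$ depend on the input. One choice of the $\lambda_s$ then defines a function on all inputs, and Lemma 2 applies at each input separately.

### B. Addition and Multiplication

We begin with linear functions, for which the comparisons of Lemma 1 can be made directly on the inputs.

**Lemma 3** *Let $c_1,\dots,c_\rho$ be the sums of disjoint sets of at most $B$ input bits each. Let $Z=w_0+\sum_sw_sc_s$, with arbitrary integers $w_s$, and let $K\ge2$. Then $[\psi((2Z+1)/2^K)>0]$ is computed in depth 2 by $O(K\rho^{3/2}B\log(B+1))$ gates, with weights polynomial in $K$, $\rho$ and $B$.*

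*Proof.* Let $\Omega$ be the set of possible vectors $(c_1,\dots,c_\rho)$, and put $m=\lceil\rho\log_2(B+1)\rceil$, $U=2Z+1$ and $Q=1200K(\rho B+1)$. Given $N$, choose $v_0,\dots,v_\rho\in I_Q$ with
$$\Big\|v_0-\frac{N(2w_0+1)}{2^K}\Big\|\le\frac1{2Q},\qquad\Big\|v_s-\frac{2Nw_s}{2^K}\Big\|\le\frac1{2Q}\quad(s\ge1).$$
Let $F_N=v_0+H$, with $H$ as in Lemma 2. Then
$$\|F_N-NU/2^K\|\le(\rho B+1)/(2Q)=\delta/2.$$
So Lemma 1 applies with $R=\lceil B\sqrt\rho\,\rceil+1$ and $R_0=\rho B+1$. Every outcome of $QF_N$ is an affine function of the input bits, with integer coefficients of magnitude at most $Q$. Each comparison is therefore a single gate with weights $O(QR_0)$. ∎

To add $n$ numbers, let the $c_s$ be their column sums, so that $\rho=B=n$. By (2), each of the $O(n)$ output bits is the complement of a function in Lemma 3 with $K=O(n)$. This proves the following.

**Theorem 1** *The sum of $n$ $n$-bit numbers is computable by a small-weight network of depth 2 and size $O(n^{9/2}\log n)$.*

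Applied to the partial products, Theorem 1 already gives a depth-3 multiplier. We can save a further factor of $n\log n$ by using the first layer differently. Since it takes no extra work, we treat any fixed number $d\ge2$ of factors. For the rest of this subsection, implied constants may depend on $d$.

Let $x_{a,i}$ be bit $i$ of the $a$-th factor, and put
$$P_a(t)=\sum_{i=0}^{n-1}x_{a,i}t^i,\qquad\prod_{a=1}^dP_a(t)=\sum_{j=0}^{dn-1}c_jt^j.$$
The product is $Z=\sum_jc_j2^j$. The $c_j$ are nonnegative integers with sum at most $n^d$.

By Bertrand's postulate there are $d+1$ distinct primes between $20dn$ and $2^{d+1}\cdot20dn$. Fix such primes and let $Q$ be their product. Then
$$4800\,d\,n^{d+1}\le Q=O(n^{d+1}).\tag{5}$$
For each of these primes $q$, each $z\in\{0,\dots,dn-1\}$ and each $\varepsilon\in\{1,-1\}^d$, define the linear form
$$S_{q,z,\varepsilon}=\sum_{a=1}^d\varepsilon_a\sum_{i=0}^{n-1}(z^i\bmod q)\,x_{a,i},$$
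where $0^0=1$. List these forms as $S_1,\dots,S_\rho$, and let $q_s$ be the prime belonging to $S_s$. Then $\rho=O(n)$, and $|S_s|\le L$ on all inputs for some integer $L=O(n^2)$.

These forms suffice to approximate every real multiple of $2Z+1$ modulo 1.

**Lemma 4** *For every real $\alpha$ there are $v_0\in I_Q$ and integers $\mu_1,\dots,\mu_\rho$ such that, on all inputs,*
$$\Big\|\alpha(2Z+1)-v_0-\sum_{s=1}^{\rho}\frac{\mu_sS_s^{\,d}}{q_s}\Big\|\le\frac{n^d}{Q}.$$

*Proof.* Choose $v_0\in I_Q$ with $\|\alpha-v_0\|\le1/(2Q)$. Choose integers $A_j$ with $|\alpha2^{j+1}-A_j/Q|\le1/(2Q)$, and put $A=\sum_jA_jc_j$. Then
$$\|\alpha(2Z+1)-v_0-A/Q\|\le(1+n^d)/(2Q)\le n^d/Q.$$
The numbers $Q/q$ have greatest common divisor 1. So there are integers $b_q$ with $1/Q=\sum_qb_q/q$, and $A/Q=\sum_qb_qA/q$.

Fix one of the primes $q$. The points $0,\dots,dn-1$ are distinct modulo $q$. By Lagrange interpolation, each $c_j$ is congruent modulo $q$ to a fixed linear combination of the values $\prod_aP_a(z)$. We now use the identity
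$$\sum_{\varepsilon\in\{1,-1\}^d}\varepsilon_1\cdots\varepsilon_d\,(\varepsilon_1y_1+\dots+\varepsilon_dy_d)^d=2^d\,d!\;y_1\cdots y_d.$$
It holds because only monomials in which every $y_a$ has odd degree survive the summation.

The number $2^dd!$ is invertible modulo $q$, and $S_{q,z,\varepsilon}\equiv\sum_a\varepsilon_aP_a(z)\pmod q$. Hence there are integers $\mu_{q,z,\varepsilon}$, independent of the input, with
$$b_qA\equiv\sum_{z,\varepsilon}\mu_{q,z,\varepsilon}S_{q,z,\varepsilon}^{\,d}\pmod q.$$
Dividing by $q$ and summing over the primes completes the proof. ∎

We can now assemble the multiplier.

**Theorem 2** *The product of two $n$-bit numbers is computable by a network of depth 3 and size $O(n^{7/2})$, with weights of magnitude $O(n^4)$. More generally, for every fixed $d\ge2$, the product of $d$ $n$-bit numbers is computable in depth 3 and size $O(n^{7/2})$, with weights of magnitude $O(n^{d+2})$.*

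*Proof.* The first layer consists of the gates $[S_s\ge l]$, for $1\le s\le\rho$ and all integers $l$ with $-L<l\le L$. There are $2\rho L=O(n^3)$ of them, and their weights are $O(n^2)$. Any function $h$ of a single form $S_s$ is an affine function of these gates, because
$$h(S_s)=h(-L)+\sum_{l=-L+1}^{L}\big(h(l)-h(l-1)\big)\,[S_s\ge l].\tag{6}$$

Fix an output position $k<dn$. We apply Lemma 1 to the set $\Omega$ of all inputs, with $m=dn$, $U=2Z+1$ and $K=k+2\le2dn$.

Given $N$, apply Lemma 4 with $\alpha=N/2^K$. For $s\ge1$, let $v_s$ be the fractional part of $\mu_sS_s^d/q_s$. It belongs to $I_Q$, and it depends on the input only through $S_s$. With independent uniform $\lambda_s\in I_Q$, define
$$F_N=v_0+\sum_{s=1}^{\rho}\big(v_s-[\lambda_s<v_s]\big).$$
By Lemma 4 and (5),
$$\|F_N-NU/2^K\|\le\frac{n^d}Q\le\frac1{4800dn}\le\frac1{2400K}=\frac\delta2.$$
Lemma 2, with all its integer multipliers equal to 1, gives the remaining hypotheses of Lemma 1 with
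$$R=\lceil\sqrt\rho\,\rceil+1=O(\sqrt n),\qquad R_0=\rho+1=O(n).$$
By Lemma 1 and (2), bit $k$ of $Z$ is computed by one threshold gate with weights $O(n^2)$ from
$$O(KmR+R_0)=O(n^{5/2})$$
comparisons. This gate is placed in the third layer.

It remains to show that each comparison is a single gate of the second layer. Once $N$ and the $\lambda_s$ are fixed, the $s$-th term of $QF_N$ is an integer-valued function of $S_s$, of magnitude at most $Q$. By (6), $QF_N$ is an affine function of the first layer. Its coefficients are integers of magnitude at most $2Q$, and its constant term is an integer of magnitude at most $(\rho+1)Q$. A comparison of $F_N$ with a constant in $[-R_0,R_0]$ is therefore one gate with weights $O(\rho Q)=O(n^{d+2})$.

All $dn$ outputs share the first layer. The total size is $O(n^3)+dn\cdot O(n^{5/2})=O(n^{7/2})$. ∎

The failure bound preceding (4) also shows that the randomly drawn network is correct on all inputs simultaneously with probability at least $1-dn(2/e)^{dn}$.

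### C. Sorting

For sorting we follow the plan of [3]: approximate the pairwise comparisons in the first layer, determine ranks in the second, and select in the third. A routine random fingerprint, related to the explicit comparison circuits of [15] and [10], gives the following size.

**Theorem 3** *Sorting of $n$ $n$-bit numbers is computable by a small-weight network of depth 3 and size $O(n^5)$.*

*Proof.* Put $r=2n^2$ and $M=17n^2$. For two numbers $X$ and $Y$, let $\Delta\in\{-1,0,1\}^n$ be the bit vector of $X$ minus that of $Y$. For every position $i$, form $r$ equations
$$\Delta_i+3\sum_{l>i}h_l\Delta_l=1.$$
The coefficients $h_l$ are chosen uniformly from $\{1,\dots,M\}$, independently within and between equations. An equation holds exactly when $\Delta_i=1$ and the sum vanishes.

Among the equations for which $\Delta_l=0$ for all $l>i$, exactly $r[X>Y]$ hold. Each of the others holds with probability at most $1/M$. The probability that $n$ or more of these others hold is at most
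$$\binom{2n^3}{n}M^{-n}\le(2e/17)^n<3^{-n}.$$
We may therefore fix the coefficients so that, for every $\Delta$, the number of satisfied equations differs from $r[X>Y]$ by less than $n$. The indicator of an equation is a difference of two threshold gates. We place these gates in the first layer for every pair of inputs, using $O(n^5)$ gates in all.

Let the inputs be $X_1,\dots,X_n$, and break ties by index. The position of $X_a$ in the sorted list, counted from 0, is
$$p_a=\sum_{b>a}[X_a>X_b]+\sum_{b<a}\big(1-[X_b>X_a]\big).$$
Hence there is an integer affine function $Y_a$ of the first layer with $|Y_a-rp_a|<n^2=r/2$. Let $x_{a,k}$ be bit $k$ of $X_a$. For $0\le j\le n$, the second layer computes
$$g_{a,j,k}=\big[\,Y_a+r(n+1)(x_{a,k}-1)\ge rj-n^2\,\big]=[\,p_a\ge j\text{ and }x_{a,k}=1\,].$$
Bit $k$ of the number in position $j<n$ is then
$$\Big[\sum_a(g_{a,j,k}-g_{a,j+1,k})\ge1\Big].$$
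The last two layers have $O(n^3)$ gates, and all weights are polynomial in $n$. ∎

### D. Extension to Arbitrary Threshold Functions

Lemma 3 places no restriction on the integers $w_s$. It therefore also improves the $\tilde O(n^5)$ bound of [10], at the price of a construction that is not explicit.

**Theorem 4** *Every linear threshold function of $n$ Boolean variables, with arbitrary real weights, is computable by a small-weight network of depth 2 and size $O(n^{5/2}\log n)$.*

*Proof.* Every such function can be written as $[Z\ge0]$, where $Z=w_0+\sum_sw_sx_s$ has integer coefficients of $O(n\log n)$ bits [16]. Choose $K=O(n\log n)$ so that $|2Z+1|<2^{K-1}$ on all inputs. Then $Z\ge0$ exactly when $\psi((2Z+1)/2^K)>0$. Apply Lemma 3 with $\rho=n$ and $B=1$. ∎

## V. Conclusion

We have shown that $O(n^{7/2})$ threshold elements with $O(\log n)$-bit weights suffice to multiply in the optimal depth 3, and that the exponent is the same for any fixed number of factors. The count arises from $O(n)$ output bits, $O(n^2)$ tests for each bit, and $O(\sqrt n)$ gates for each test.

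Our bounds concern gates, and we have not tried to minimize the number of wires. We have no matching lower bound. It remains open whether the exponent $7/2$ can be lowered, and whether it can be attained by an explicit construction.
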